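\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lif}{\mathscr{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PN}{\mathcal{P}_{T^\perp}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Separation-Free Harmonic Retrieval at the Optimal Sampling Rate\\ Using Weighted Lifted-Structure Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
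We study the recovery of a sum of $K$ complex sinusoids from a uniformly random subset of $N$ consecutive samples. We show that $O(K\log N)$ samples suffice, with no assumption on the separation of the frequencies, on incoherence, or on the amplitudes. At failure probability $1/N$, no decoder attains a smaller order. Our decoder solves at most $K$ weighted Hankel nuclear norm programs, with explicit weights that depend only on $N$ and $K$. Any single one of these programs succeeds with $O(K\sqrt{\log(2K)}\log N)$ samples, whereas EMaC and atomic norm minimization need order $\min\{N,K^2/\log^2N\}$ in the worst case. Along the way we prove a guarantee for every lifting structure, all positive diagonal weights and non-uniform sampling. It replaces the quadratic dependence on the rank in the theorem of Bokaei et al.\ by a linear one, has a single logarithm, and needs no side condition.
\end{abstract}
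\end{frontmatter}

\section{Introduction}

Sums of a few complex exponentials model the data in array processing, spectroscopy and super-resolution imaging. Often only a random part of the samples is recorded, and the rest must be inferred. For atomic norm minimization (ANM), about $K\log K\log N$ random samples suffice, up to an additive $\log^2N$, if the frequencies are separated by a multiple of $1/N$ and the phases are random \cite{tang}. The EMaC method \cite{chenchi} minimizes the nuclear norm of a Hankel matrix and succeeds with $O(\mu K\log^4N)$ samples. The exponent drops to $2$ for wrap-around structures \cite{ye}. Here $\mu$ is an incoherence parameter, which is bounded for separated frequencies but can be large when they cluster.

Bokaei, Razavikia, Rini, Amini and Behrouzi \cite{wli} proposed to multiply the lifted matrix by weights before completing it (the WLi method), following the use of leverage scores in \cite{cbsw}; see also \cite{wzz}. Their main theorem asks for $O(\mathsf R^2\bar\mu K^2\log N)$ samples and a side condition. In this bound, $\bar\mu$ is an average leverage score and $\mathsf R\asymp\log N$ for a square Hankel matrix. Their experiments suggest a linear dependence on $K$. For unstructured incoherent matrices, the optimal single-logarithm rate was proved recently by Hariri \cite{hariri1} and Yan et al.\ \cite{yan}. Those results require independently sampled entries, whereas one sample of a lifted signal reveals a whole group of entries.

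Separation-free guarantees are known in other measurement models: for dense random linear measurements \cite{cai,wu}, and for algorithms that choose their own sampling times \cite{ckps,ccsw}. Xu et al.\ \cite{xu} showed that Hankel completion can resolve arbitrarily close frequencies. For uniformly random samples, the obstacle is that a cluster of sinusoids can concentrate its energy at the ends of the record. This effect is quantified by the leverage and extrapolation bounds in \cite{emm,zhang}.

\noindent\emph{Contributions:}
We show that weighting removes this obstacle.
\begin{enumerate}
\item Theorem \ref{th:rec} is a guarantee for the WLi program that is linear in the rank, has one logarithm, and involves neither $\mathsf R$ nor a side condition. It uses different scores from \cite{wli}, and Remark \ref{rem:counter} shows that some change is necessary. A special case answers a question left open in \cite{hariri2}.
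\item Theorem \ref{th:window} gives a list of at most $K$ windows. For \emph{every} set of $K$ frequencies, one of them makes all leverage scores $O(K/N)$.
\item Theorem \ref{th:main}, our main result, deduces exact recovery from $O(K\log N)$ uniformly random samples without separation or incoherence. Theorem \ref{th:lower} shows that this order is optimal and that the unweighted programs cannot reach it for large $K$.
\end{enumerate}

\noindent\emph{Organization:}
Sections \ref{sec:lift}--\ref{sec:interp} set up the lifting, the model and the programs. Section \ref{sec:main} states the guarantees and Section \ref{sec:lower} the lower bounds. The two longer proofs are in the appendices.

\noindent\emph{Notations:}
Bold letters denote vectors and matrices, and $[n]=\{1,\dots,n\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$, and $\langle\m X,\m Y\rangle=\tr(\m X^\Hh\m Y)$. The $j$-th row of $\m X$ is $\m X_{j:}$. The letter $C$ denotes absolute constants, which may differ between occurrences.

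\section{Lifting operator}\label{sec:lift}

\begin{definition}
Let $S_1,\dots,S_N$ be disjoint nonempty subsets of $[d_1]\times[d_2]$. Let $\m A_n$ be the matrix equal to $|S_n|^{-1/2}$ on $S_n$ and to zero elsewhere. A \emph{lifting operator} is a map $\Lif(\m x)=\sum_n a_nx_n\m A_n$ with fixed nonzero constants $a_n$.
\end{definition}

This covers the lifting bases of \cite{wli}, including the Toeplitz, wrap-around and multi-level structures. The Hankel lift $\mathscr H(\m x)=(x_{i+j-1})$ has $d_1+d_2=N+1$, $S_n=\{(i,j):i+j-1=n\}$ and $a_n=|S_n|^{1/2}$.

\section{Signal Model}

The signal is $y_n=\sum_{k\in[K]}b_kz_k^n$ for $n\in[N]$, with $b_k,z_k\in\mathbb C$ and $N\ge2K$. We write $\mathcal Y_K$ for the set of such vectors with all $|z_k|=1$. Amplitudes may vanish, and the nodes $z_k$ may be arbitrarily close.

Each index $n$ belongs to the observed set $\Omega$ independently with probability $p_n$, and $p_{\min}=\min_np_n>0$. The sampling is \emph{uniform} if all $p_n$ equal $p$; the expected number of samples is then $pN$. The signal is fixed before $\Omega$ is drawn. In the noisy case we observe $\tilde{\m y}_\Omega$ with $\|\tilde{\m y}_\Omega-\m y_\Omega\|_2\le\sqrt M\eta$, where $M=|\Omega|$.

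\section{Low Rank interpolation}\label{sec:interp}

The matrix $\mathscr H(\m y)$ has rank at most $K$. EMaC therefore minimizes $\|\mathscr H(\m g)\|_*$ among the vectors $\m g$ that match the data.

\subsection{Weighted Matrix Completion}

Let $\m W_L,\m W_R$ be deterministic diagonal matrices with diagonal entries in $(0,1]$, and put $\W(\m g)=\m W_L\Lif(\m g)\m W_R$. The semidefinite programs of \cite{wli} are
\begin{align}
&\min_{\m g\in\mathbb C^N}\|\W(\m g)\|_*\quad\text{s.t.}\quad\m g_\Omega=\m y_\Omega,\label{eq:P}\\
&\min_{\m g\in\mathbb C^N}\|\W(\m g)\|_*\quad\text{s.t.}\quad\|\m g_\Omega-\tilde{\m y}_\Omega\|_2\le\sqrt M\eta.\label{eq:Pn}
\end{align}
Program \eqref{eq:P} trivially recovers $\m y=0$. Otherwise, let $\W(\m y)=\m U\boldsymbol\Sigma\m V^\Hh$ be a compact SVD of rank $r\ge1$.

We recall the hypotheses of \cite[Theorem 1]{wli}. Let $\m P_1,\m P_2$ be the orthogonal projectors onto the ranges of $\m W_L\m U$ and $\m W_R\m V$, and let $\tilde\mu_n=\frac Nr\max\{\|\m P_1\m A_n\|_\F^2,\|\m A_n\m P_2\|_\F^2\}$. That theorem asks, for all $n$, that
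\begin{equation}\label{eq:old}
p_n\ge\min\Big\{1,\frac{\max\{1,c\,\mathsf R^2\tilde\mu_nr^2\log N\}}N\Big\},\qquad
|S_n|\min\{\|\m P_1\m A_n\|_\F^2,\|\m A_n\m P_2\|_\F^2\}\ge\frac1{8\sqrt{\log N}}.
\end{equation}
Here $\mathsf R=\sum_n1/|S_n|$ whenever each $S_n$ meets each row at most once.

\section{Theoretical Guarantee and Main results}\label{sec:main}

\begin{definition}
Let $u_i=\|\m U_{i:}\|^2$, $v_j=\|\m V_{j:}\|^2$ and $\tilde{\m A}_n=\m W_L\m A_n\m W_R/\|\m W_L\m A_n\m W_R\|_\F$. The \emph{local scores} and the \emph{structural scores} are, respectively,
\[
\lambda_n=\max\Big\{\max_j\sum_{i:(i,j)\in S_n}u_i,\ \max_i\sum_{j:(i,j)\in S_n}v_j\Big\}
\qquad\text{and}\qquad\lambda_n=r\|\tilde{\m A}_n\|^2 .
\]
\end{definition}

\subsection{Recovery Guarantees for Non-uniform Random Sampling}

\begin{theorem}\label{th:rec}
Let $0<\epsilon\le\frac12$ and $L=\log\frac{d_1+d_2}{\epsilon\,p_{\min}}$. Let $(\lambda_n)_{n\in[N]}$ be either the sequence of local scores or the sequence of structural scores. If
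\begin{equation}\label{eq:new}
p_n\ge\min\{1,C\lambda_nL\}\qquad\text{for all }n\in[N],
\end{equation}
then $\m y$ is the unique solution of \eqref{eq:P} with probability at least $1-\epsilon$.
\end{theorem}

\begin{theorem}\label{th:noise}
Under the same hypotheses, with probability at least $1-\epsilon$, every solution $\hat{\m y}$ of \eqref{eq:Pn} satisfies
\[
\|\W(\hat{\m y}-\m y)\|_\F\le24\sqrt{\min(d_1,d_2)/p_{\min}}\ \max_n|a_n|\ \sqrt M\eta .
\]
\end{theorem}

Both theorems are proved in \ref{app:A}.

\begin{remark}
For the unweighted Hankel or Toeplitz lift, the structural score is $\lambda_n=r/|S_n|$, and $\mathsf R\ge\log N$. So \eqref{eq:old} forces $p_n\ge\min\{1,\frac c8\lambda_n\log^{5/2}N\}$. Up to the constant, Theorem \ref{th:rec} contains this case of \cite{wli} and saves at least a factor $\log^{3/2}N$. For these lifts, Theorem \ref{th:noise} replaces the factor $p_{\min}^{-2}$ of \cite[Theorem 2]{wli} by $p_{\min}^{-1/2}$.
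\end{remark}

\begin{remark}\label{rem:counter}
For general weights, \eqref{eq:old} does not imply recovery. Take the $N\times N$ wrap-around Hankel lift, $\m y=(1,\dots,1)$, and $\m W_L=\m W_R=\diag(1,N^{-3},\dots,N^{-3})$. Each $\sqrt N\m A_n$ is a permutation matrix, so $\tilde\mu_n=\mathsf R=1$ and \eqref{eq:old} holds with $p=c\log N/N$ for large $N$. With probability $1-p$ we have $1\notin\Omega$. Setting $y_1$ to zero then gives a feasible vector with objective at most $1/N$, while $\|\W(\m y)\|_*\ge1$.
\end{remark}

Taking each $S_n$ to be a single entry gives the single-logarithm guarantee for the additive sampling rule of \cite{cbsw}. This was left open in \cite[Section 1.4]{hariri2}.

\begin{corollary}
Observe the entries of a $d_1\times d_2$ matrix with leverage scores $u_i,v_j$ independently, with probabilities $p_{ij}\ge\min\{1,C(u_i+v_j)\log(d_1+d_2)\}$ and $p_{ij}\ge(d_1+d_2)^{-10}$. Then nuclear norm minimization recovers the matrix with probability at least $1-(d_1+d_2)^{-10}$.
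\end{corollary}

\subsection{Adjusting the Weight Matrices}

The local scores depend on the unknown frequencies. We now give weights that control them without any knowledge of the signal.

\begin{definition}\label{def:window}
Let $J=1+\lfloor\log_4K\rfloor$. Let $\mathcal B_K$ be the set of vectors $\beta=(\beta_0,\dots,\beta_{J-1})$ of the form
\[
\beta_j=\frac18\Big(\frac{1+k_j}J+1_{\{j=0\}}+1_{\{j=J-1\}}\Big),\qquad k_j\in\mathbb Z_{\ge0},\quad\sum_jk_j=J.
\]
For $\beta\in\mathcal B_K$, the \emph{window} $\m w^{\beta,d}=(w_i)_{i\in[d]}$ of length $d$ is given by
\[
\frac1{w_i}=\int_{\mathbb R}e^{\alpha_i\sigma-\psi(\sigma)}\,d\sigma,\qquad
\alpha_i=\frac{2i-d-1}d,\qquad
\psi(\sigma)=|\sigma|-\sum_{j=0}^{J-1}\beta_j4^j\log\big(1+4^{-j}|\sigma|\big).
\]
\end{definition}

There are $\binom{2J-1}J\le4^{J-1}\le K$ choices of $\beta$, each with $\sum_j\beta_j=\frac12$. The integrals converge because $|\alpha_i|<1$. Since $|\sigma|/2\le\psi\le|\sigma|$, we have $w_i\le\frac12$ for all $i$, and $w_i\ge\frac18$ when $|\alpha_i|\le\frac14$.

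For nodes $z_1,\dots,z_K$, let $\mathcal E\subseteq\mathbb C^d$ be the span of the vectors $(z_k^i)_{i\in[d]}$. Its largest leverage score under the window $\m w^{\beta,d}$ is
\[
\tau(\beta,d)=\max_{x\in[d]}\ \max_{0\ne\m e\in\mathcal E}\ \frac{w_x|e_x|^2}{\sum_iw_i|e_i|^2}.
\]

\begin{theorem}\label{th:window}
Let $z_1,\dots,z_K$ be arbitrary points of the unit circle.
\begin{enumerate}
\item[(i)] For every $\beta\in\mathcal B_K$ and every $d$, we have $\tau(\beta,d)\le CK\sqrt J/d$.
\item[(ii)] For all $d_1,d_2$ there is $\beta\in\mathcal B_K$ such that $\tau(\beta,d)\le CK/d$ for both $d=d_1$ and $d=d_2$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:B}.

Let WLi$(\beta)$ denote the program \eqref{eq:P} with the Hankel lift, $d_1=\lceil N/2\rceil$, $\m W_L^2=\diag(\m w^{\beta,d_1})$ and $\m W_R^2=\diag(\m w^{\beta,d_2})$. The \emph{multi-window decoder} returns the data if $\Omega=[N]$, and otherwise proceeds as follows.
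\begin{enumerate}
\item Form $\Omega'$ by keeping each element of $\Omega$ independently with probability $\frac12$.
\item For each $\beta\in\mathcal B_K$, compute a solution $\hat{\m y}_\beta$ of WLi$(\beta)$ using only the samples in $\Omega'$.
\item Return any $\hat{\m y}_\beta$ that lies in $\mathcal Y_K$ and agrees with all the samples in $\Omega$.
\end{enumerate}
Membership in $\mathcal Y_K$ is decided by Prony's method, which also yields the frequencies and amplitudes. As usual in statements of exact recovery, these computations are taken to be exact.

\begin{theorem}\label{th:main}
Let $\m y\in\mathcal Y_K$ be arbitrary, let $0<\epsilon\le\frac12$, and let the sampling be uniform.
\begin{enumerate}
\item[(i)] Fix any $\beta\in\mathcal B_K$. If $pN\ge\min\{N,\,CK\sqrt{\log(2K)}\log(N/\epsilon)\}$, then $\m y$ is the unique solution of {\rm WLi}$(\beta)$ with probability at least $1-\epsilon$.
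\item[(ii)] If $pN\ge\min\{N,\,CK\log(N/\epsilon)\}$, then the multi-window decoder returns $\m y$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $p<1$. The columns of $\m U$ lie in $\m W_L\mathcal E$ with $d=d_1$, and the conjugated columns of $\m V$ lie in $\m W_R\mathcal E$ with $d=d_2$. Hence $u_i\le\tau(\beta,d_1)$ and $v_j\le\tau(\beta,d_2)$. An antidiagonal meets each row and column at most once, so every local score is at most the larger of these two numbers. Also $d_1,d_2\ge N/2$ and $L\le C\log(N/\epsilon)$. Part (i) now follows from Theorems \ref{th:rec} and \ref{th:window}(i).

For (ii), the set $\Omega'$ is a uniform sample of rate $p/2$. By Theorems \ref{th:rec} and \ref{th:window}(ii), some candidate equals $\m y$ with probability at least $1-\epsilon/2$. Now condition on $\Omega'$, which fixes the candidates. Each index outside $\Omega'$ lies in $\Omega$ independently with probability at least $p/2$.

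Suppose that $\hat{\m y}_\beta\in\mathcal Y_K$ differs from $\m y$. The difference is a nonzero sum of at most $2K$ exponentials. By the Vandermonde determinant, it cannot vanish at $2K$ consecutive indices. It therefore has at least $\lfloor N/2K\rfloor\ge N/4K$ nonzero entries, all outside $\Omega'$. So some wrong candidate passes step 3 with probability at most $Ke^{-pN/8K}\le\epsilon/2$.
\end{proof}

\begin{remark}
Under the hypothesis of (i), Theorem \ref{th:noise} applies as well. The windows are bounded below on their central quarter. Hence the central part of the record is recovered with a noise amplification that is polynomial in $N$, however close the frequencies are.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let the sampling be uniform.
\begin{enumerate}
\item[(i)] If some decoder recovers each $\m y\in\mathcal Y_K$ with probability at least $1-\epsilon$, where $\epsilon\le\frac14$, then $pN\ge\min\{\frac N2,\frac K4\log\frac K{3\epsilon}\}$.
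\item[(ii)] Let $K\ge2$, and let $\mathcal F$ be an objective with $\|\m g\|_\infty\le\mathcal F(\m g)\le\kappa\|\m g\|_\infty$ on $\mathbb C^N$. Suppose that each $\m y\in\mathcal Y_K$ minimizes $\mathcal F(\m g)$ subject to $\m g_\Omega=\m y_\Omega$ with probability greater than $\frac12$. Then $pN\ge\frac14\min\{N,(K-1)^2/\log^2(4\kappa)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the classical Dirac comb obstruction \cite{crt}. Let $\m y$ be $K$-periodic with independent random signs on one period, so that $\m y\in\mathcal Y_K$. Assume $p\le\frac12$. The $K$ residue classes are missed by $\Omega$ independently, each with probability at least $q=e^{-4pN/K}$. If a class is missed, the decoder errs with probability at least $\frac12$. Thus $1-e^{-Kq}\le2\epsilon\le\frac12$, which gives $Kq\le3\epsilon$.

(ii) Let $h=\lceil N\log^2(4\kappa)/(K-1)^2\rceil$. We find $\m y\in\mathcal Y_K$ that is not a minimizer whenever $\Omega\cap[h]=\emptyset$. If $h\ge N$, any nonzero signal will do. Otherwise let $P(n)=T_{K-1}(1+2(h+1-n)/N)$, where $T_{K-1}$ is the Chebyshev polynomial. Then $|P(n)|\le1$ for $h<n\le N$, while $P(1)\ge\frac12e^{(K-1)\sqrt{h/N}}\ge2\kappa$.

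The signal $y_n=P((e^{\ii\delta n}-1)/(\ii\delta))$ lies in $\mathcal Y_K$. For small $\delta$ it satisfies $|y_1|>\kappa\max_{n>h}|y_n|$. If $\Omega$ misses $[h]$, setting the first $h$ entries to zero keeps feasibility and strictly lowers $\mathcal F$. This event has probability at least $1-ph$, so $ph>\frac12$. The claim follows.
\end{proof}

By (i), the order in Theorem \ref{th:main}(ii) is optimal whenever $K/\epsilon$ is at least a fixed positive power of $N$. This includes the polynomially small failure probabilities of \cite{chenchi,wli}. Part (ii) applies with $\kappa=N^{O(1)}$ to EMaC, to ANM, and to all Hankel weightings with polynomially bounded condition number.

\section{Conclusion}

With suitable weights, lifted matrix completion retrieves arbitrary undamped sinusoids at the optimal sampling rate, while the unweighted program has a nearly quadratic worst case. We do not know whether the factor $\sqrt{\log(2K)}$ can be avoided with one fixed window. Theorem \ref{th:rec} covers damped exponentials, but the window construction does not. We have not tried to optimize the constants.

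\appendix

\section{Proof of Theorems \ref{th:rec} and \ref{th:noise}}\label{app:A}

We build an approximate dual certificate, as in Gross's golfing scheme \cite{gross}, and track row norms as in \cite{cbsw}. We use one sample at a time, in the manner of the randomized Kaczmarz method \cite{sv}. Each step is clipped, and progress is measured by a hyperbolic cosine potential (compare \cite{zouzias}). The clipping, in Lemma \ref{lem:dir}, is what saves the extra logarithms.

Let $T=\{\m B\m V^\Hh+\m U\m A^\Hh\}$ be the tangent space. Define mutually orthogonal projections $\Pi_n$ on $\mathbb C^{d_1\times d_2}$ and row scales $\ell\in[0,1]^{d_1+d_2}$ as follows.
\begin{itemize}
\item For local scores, $\Pi_n$ keeps the entries in $S_n$, and $\ell=(u_1,\dots,u_{d_1},v_1,\dots,v_{d_2})$.
\item For structural scores, $\Pi_n\m Z=\langle\tilde{\m A}_n,\m Z\rangle\tilde{\m A}_n$, and all $\ell_j=1$.
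\end{itemize}
Put $\Pi_\Omega=\mathcal I-\sum_{n\notin\Omega}\Pi_n$. In both cases, $\Pi_\Omega\W(\m h)$ is obtained from $\W(\m h)$ by setting $\m h$ to zero outside $\Omega$. Let $d=\min(d_1,d_2)$.

\begin{lemma}\label{lem:cert}
Suppose that
\begin{equation}\label{eq:inj}
\|\m Z\|_\F^2\le(2/p_{\min})\|\Pi_\Omega\m Z\|_\F^2\qquad\text{for all }\m Z\in T,
\end{equation}
and that some $\m G=\Pi_\Omega\m G$ satisfies
\begin{equation}\label{eq:cert}
\|\PT\m G-\m U\m V^\Hh\|_\F^2\le p_{\min}/32,\qquad\|\PN\m G\|\le1/4 .
\end{equation}
Then $\|\W(\m y)+\m H\|_*\le\|\W(\m y)\|_*$ implies $\|\m H\|_\F\le12\sqrt{d/p_{\min}}\,\|\Pi_\Omega\m H\|_\F$.
\end{lemma}

\begin{proof}
Let $x=\|\Pi_\Omega\m H\|_\F$ and $x'=\|\PN\m H\|_*$. By \eqref{eq:inj}, $\|\PT\m H\|_\F\le\sqrt{2/p_{\min}}(x+x')$. By \eqref{eq:cert}, $\|\m G\|\le\frac32$. Write $\m U\m V^\Hh=\m G-\PN\m G-(\PT\m G-\m U\m V^\Hh)$. The subgradient inequality gives
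\[
0\ge\re\langle\m U\m V^\Hh,\m H\rangle+x'\ge-\tfrac32\sqrt d\,x-\tfrac14x'-\tfrac14(x+x')+x'.
\]
So $x'\le4\sqrt d\,x$, and $\|\m H\|_\F\le\|\PT\m H\|_\F+x'$ gives the claim.
\end{proof}

Take $\m H=\W(\hat{\m y}-\m y)$. For \eqref{eq:P} we have $\Pi_\Omega\m H=0$, and $\W$ is injective. For \eqref{eq:Pn} we have $\|\Pi_\Omega\m H\|_\F\le2\max_n|a_n|\sqrt M\eta$. Both theorems therefore follow once the hypotheses of Lemma \ref{lem:cert} hold with probability $1-\epsilon$.

\subsection{Some relevant lemmas}

For $\m X=[\m X^L;\m X^R]\in\mathbb C^{(d_1+d_2)\times r}$ and $\m Y\in\mathbb C^{d_1\times d_2}$, define the real-linear maps
\[
\mathcal T\m X=\m X^L\m V^\Hh+\m U(\m X^R)^\Hh,\qquad
\mathcal S\m Y=\big[\m Y\m V;\ (\m I-\m V\m V^\Hh)\m Y^\Hh\m U\big].
\]
Then $\mathcal T\mathcal S=\PT$, $\|\mathcal S\m Y\|_\F=\|\PT\m Y\|_\F$ and $\|\mathcal T\m X\|_\F^2\le2\|\m X\|_\F^2$. Let
\[
\mathcal D=\{\m D\in\mathbb C^{(d_1+d_2)\times r}:\ \|\m D\|\le1,\ \|\m D_{j:}\|^2\le\ell_j\text{ for all }j\}.
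\]

\begin{lemma}\label{lem:mom}
Let $\m D\in\mathcal D$, $\m Z=\mathcal T\m D$ and $\m Y_n=\Pi_n\m Z$. With sums taken over the $n$ with $\lambda_n>0$:
\begin{enumerate}
\item[(a)] $\|\Pi_n\PT\|^2\le2\lambda_n$;
\item[(b)] $\|\m Y_n\|\le2\lambda_n$, $\ \sum_n\lambda_n^{-1}\m Y_n\m Y_n^\Hh\preceq4\m I$, and $\sum_n\lambda_n^{-1}\m Y_n^\Hh\m Y_n\preceq4\m I$;
\item[(c)] $\|(\mathcal S\m Y_n)_{j:}\|\le4\lambda_n\sqrt{\ell_j}$ and $\sum_n\lambda_n^{-1}\|(\mathcal S\m Y_n)_{j:}\|^2\le16\ell_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Local scores.} Write an element of $T$ as an orthogonal sum $\m U\m A^\Hh+\m B\m V^\Hh$. We have $\|\Pi_n(\m U\m A^\Hh)\|_\F^2\le\sum_{(i,j)\in S_n}u_i\|\m A_{j:}\|^2\le\lambda_n\|\m A\|_\F^2$, and likewise for the other term. This proves (a).

Since $\m D\in\mathcal D$, we have $|Z_{ij}|\le2\sqrt{u_iv_j}$. Also, row $i$ and column $j$ of $\m Z$ have squared norms at most $4u_i$ and $4v_j$. For unit vectors $\m x,\m x'$, Cauchy--Schwarz gives
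\[
|\m x^\Hh\m Y_n\m x'|\le2\Big(\sum_{S_n}|x_i|^2v_j\Big)^{1/2}\Big(\sum_{S_n}u_i|x_j'|^2\Big)^{1/2}\le2\lambda_n,
\qquad
\|\m x^\Hh\m Y_n\|^2\le\lambda_n\sum_{S_n,\ u_i>0}\frac{|x_i|^2|Z_{ij}|^2}{u_i}.
\]
Divide the second inequality by $\lambda_n$ and sum over the disjoint sets $S_n$. Together with the symmetric argument, this proves (b).

Next, $\|(\m Y_n\m V)_{i:}\|\le\sum_{j:(i,j)\in S_n}|Z_{ij}|\sqrt{v_j}$. This is at most $2\lambda_n\sqrt{u_i}$, and its square is at most $\lambda_n\sum_{j:(i,j)\in S_n}|Z_{ij}|^2$. So the upper rows satisfy (c) with constants $2$ and $4$. By symmetry, so does $(\m Y_n^\Hh\m U)_{j:}$. By (b), so does $(\m V\m V^\Hh\m Y_n^\Hh\m U)_{j:}$, because row $j$ of $\m V\m V^\Hh$ has squared norm $v_j$. Subtracting the last two gives (c) for the lower rows.

\emph{Structural scores.} Part (a) holds because $\|\PT\tilde{\m A}_n\|_\F^2\le\|\m U^\Hh\tilde{\m A}_n\|_\F^2+\|\tilde{\m A}_n\m V\|_\F^2\le2\lambda_n$. For (b), we have $\|\m Y_n\|\le\|\tilde{\m A}_n\|^2\|\m Z\|_*\le2\lambda_n$ and $\sum_n\lambda_n^{-1}\|\m Y_n\|^2\le\|\m Z\|_\F^2/r\le4$. Every row of $\mathcal S\m Y_n$ has norm at most $\|\m Y_n\|$, which gives (c).
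\end{proof}

For a matrix $\m X$ with singular values $b_k$, let $\varphi(\m X)=\sum_k(\cosh b_k-1)$. Let $g(x)=\sinh(x)/x$ and $h(x)=(\cosh x-1)/x^2$, both increasing on $[0,\infty)$. Write $\nabla\varphi(\m X)=\m Xg((\m X^\Hh\m X)^{1/2})$.

\begin{lemma}\label{lem:taylor}
Let $\bXi$ be a random matrix with $\|\bXi\|\le1$, $\E\bXi\bXi^\Hh\preceq s\m I$ and $\E\bXi^\Hh\bXi\preceq s\m I$. Then
\[
\E\varphi(\m X+\bXi)\le(1+s)\varphi(\m X)+\re\langle\nabla\varphi(\m X),\E\bXi\rangle+\E\|\bXi\|_\F^2 .
\]
\end{lemma}

\begin{proof}
Let $\m A,\m B$ be the Hermitian dilations of $\m X,\bXi$, so that $\tr(e^{\m A}-\m I)=2\varphi(\m X)$. The Golden--Thompson inequality $\tr e^{\m A+\m B}\le\tr e^{\m A}e^{\m B}$ gives $\tr e^{\m A+\m B}\le\tr e^{\m A}(\m I+\m B+\m B^2)$. By the block structure,
\[
\tr e^{\m A}\m B=2\re\langle\nabla\varphi(\m X),\bXi\rangle,\qquad
\tr e^{\m A}\m B^2=\tr(\cosh\m A-\m I)\m B^2+2\|\bXi\|_\F^2 .
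\]
Take expectations and use $\E\m B^2\preceq s\m I$.
\end{proof}

Rows with $\ell_j=0$ will be identically zero, so we omit them. Our potential is
\[
\Phi=\Phi_1+\Phi_2,\qquad\Phi_1(\m X)=\varphi(\m X),\qquad\Phi_2(\m X)=\sum_j\ell_j\,\varphi\big(\m X_{j:}/\sqrt{\ell_j}\big).
\]
It satisfies $\Phi(\m X)\ge\|\m X\|_\F^2$. With $c_j=\|\m X_{j:}\|/\sqrt{\ell_j}$, its gradient is $\nabla\Phi=\nabla\varphi(\m X)+\diag(g(c_j))\m X$.

\begin{lemma}\label{lem:dir}
For every $\m X$ there is $\m D\in\mathcal D$ with $\|\m D\|_\F\le\|\m X\|_\F$ and $\re\langle\nabla\Phi(\m X),\m D\rangle\ge\Phi(\m X)/84$.
\end{lemma}

\begin{proof}
After a unitary transformation on the right, the columns of $\m X$ are orthogonal with norms $b_k$. Then
\[
\Phi_1=\sum_{j,k}|X_{jk}|^2h(b_k),\qquad\Phi_2=\sum_{j,k}|X_{jk}|^2h(c_j),\qquad(\nabla\Phi)_{jk}=(g(b_k)+g(c_j))X_{jk}.
\]
Call the least integer $t\ge0$ with $x\le2^t$ the level of $x$. For this $t$ we have $2^{-t}g(x)\ge h(x)/2$. Let $s_j$ and $t_k$ be the levels of $c_j$ and $b_k$.

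\emph{A direction for $\Phi_2$.} Put $D'_{jk}=2^{-s_j}X_{jk}1_{\{t_k\le s_j\}}$, so that $\|\m D'_{j:}\|\le\sqrt{\ell_j}$. Let $\m E_s$ project onto the coordinates $k$ with $t_k\le s$. Grouping the rows by level gives
\[
\m D'^\Hh\m D'\preceq\sum_s4^{-s}\m E_s\m X^\Hh\m X\m E_s=\diag\Big(b_k^2\sum_{s\ge t_k}4^{-s}\Big)\preceq\tfrac43\m I .
\]
Since $t_k>s_j$ implies $h(c_j)\le h(b_k)$,
\[
\re\langle\nabla\Phi,\m D'\rangle\ge\tfrac12\sum_{t_k\le s_j}|X_{jk}|^2h(c_j)\ge\tfrac12(\Phi_2-\Phi_1).
\]

\emph{A direction for $\Phi_1$.} Let $\m X_t$ be the block of columns of level $t$, and let $\m B_t$ be the diagonal matrix of their norms. Split $\m X_t=\m X_t^-+\m X_t^+$, where $\m X_t^+$ keeps the rows with $c_j>10\cdot2^t$. Let $\m Q_t$ be the spectral projector of $(\m X_t^+)^\Hh\m X_t^+$ for the interval $[0,1]$. Then $\|\m X_t^+\m Q_t\|\le1$ and $\operatorname{rank}(\m I-\m Q_t)\le\|\m X_t^+\|_\F^2$.

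Let $\m D''$ have the column blocks $2^{-t}\m X_t^-\m Q_t$. Row $j$ involves only blocks with $2^{-t}\le10/c_j$, so $\|\m D''_{j:}\|\le10\sqrt{\ell_j}$. The matrix with blocks $2^{-t}\m X_t\m Q_t$ has norm at most $1$. The one with blocks $2^{-t}\m X_t^+\m Q_t$ has norm at most $(\sum_t4^{-t})^{1/2}$. Hence $\|\m D''\|\le3$.

The term $\diag(g(c_j))\m X$ has a nonnegative inner product with $\m D''$, since each block contributes the trace of a product of two positive semidefinite matrices. Also $\m X_t^\Hh\m X_t^-=\m B_t^2-(\m X_t^+)^\Hh\m X_t^+$. Therefore
\[
\re\langle\nabla\Phi,\m D''\rangle\ge\sum_t2^{-t}\Big[\tr g(\m B_t)\m B_t^2-g(2^t)(4^t+1)\|\m X_t^+\|_\F^2\Big]
\ge\tfrac12\Phi_1-\sum_te^{2^t}\|\m X_t^+\|_\F^2\ge\tfrac12\Phi_1-\tfrac18\Phi_2 .
\]
The last step uses $8e^x\le h(10x)$ for $x\ge1$.

Both $\m D'$ and $\m D''$ have Frobenius norm at most $\|\m X\|_\F$. So $\m D=(\m D'+2\m D'')/21$ has all the required properties.
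\end{proof}

\subsection{Dual Certificate Construction}

Let $\mathcal N=\{n:p_n<1,\ \lambda_n>0\}$ and $\Pi_0=\mathcal I-\sum_{n:p_n<1}\Pi_n$. By Lemma \ref{lem:mom}(a), $\m Z=\Pi_0\m Z+\sum_{n\in\mathcal N}\Pi_n\m Z$ for all $\m Z\in T$. Put
\[
\Lambda=1+\sum_{n\in\mathcal N}\lambda_n,\qquad\theta=10^{-6},\qquad t_*=\lceil2000L\Lambda/\theta\rceil .
\]
Draw $n_0,n_1,\dots$ independently, equal to $n\in\mathcal N$ with probability $\lambda_n/\Lambda$ and blank otherwise. Among a Poisson number of initial draws with mean $2t_*$, the indices $n$ occur independently. They do so with probabilities at most $2t_*\lambda_n/\Lambda\le p_n$, by \eqref{eq:new}. We can thus couple the draws with $\Omega$ so that the non-blank draws among the first $t_*$ lie in $\Omega$, except with probability $e^{-t_*/4}\le\epsilon/4$.

Start from $\m X_0=[L\m U;\m 0]$ and $\m G_0=\m 0$. From now on the subscript $t$ denotes time, and $\E_t$ is expectation given $n_0,\dots,n_{t-1}$. Let $\m D_t$ be given by Lemma \ref{lem:dir} for $\m X_t$, and let $\m Z_t=\mathcal T\m D_t$. Put $\m R_t=\lambda_{n_t}^{-1}\Pi_{n_t}\m Z_t$, or zero for a blank draw, and $\m N_t=\m R_t-\E_t\m R_t$. Update
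\[
\m G_{t+1}=\m G_t+\theta(\m R_t+\Pi_0\m Z_t/\Lambda)=\m G_t+\theta(\m Z_t/\Lambda+\m N_t),\qquad
\m X_{t+1}=\m X_t-\theta(\m D_t/\Lambda+\mathcal S\m N_t).
\]
The certificate is $\m G=\m G_{t_*}/L$. On the coupling event, $\m G=\Pi_\Omega\m G$. By induction,
\begin{equation}\label{eq:inv}
\PT\m G_t+\mathcal T\m X_t=L\,\m U\m V^\Hh,\qquad\PN\m G_t=\theta\,\PN\sum_{s<t}\m N_s .
\end{equation}

\subsection{Upper bound derivation}

Note that $e^{-L}=\epsilon p_{\min}/(d_1+d_2)\le\frac14$.

\emph{Normal component.} By Lemma \ref{lem:mom}(b), $\|\m N_t\|\le4$, and both $\E_t\m N_t\m N_t^\Hh$ and $\E_t\m N_t^\Hh\m N_t$ are at most $(4/\Lambda)\m I$. We use the matrix Freedman inequality \cite{freedman}. It concerns a $d_1\times d_2$ martingale started at zero, with increments of norm at most $R$ and both predictable quadratic variations of norm at most $s$. Such a martingale reaches norm $x$ with probability at most $(d_1+d_2)\exp(-\frac{x^2/2}{s+Rx/3})$. Take $R=4\theta$, $s=8004\,\theta L$ and $x=L/4$. Then $\|\PN\m G\|\le\frac14$, except with probability $(d_1+d_2)e^{-3L}\le\epsilon/4$.

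\emph{Tangent component.} Let $\bXi=\m X_{t+1}-\m X_t$, so that $\E_t\bXi=-\theta\m D_t/\Lambda$. Applying $\mathcal S$ multiplies the norm bound on $\m N_t$ by at most $\sqrt2$ and its variance bounds by at most $2$. Together with Lemma \ref{lem:mom}(c), this shows that $\bXi$ and each $\bXi_{j:}/\sqrt{\ell_j}$ have norm at most $9\theta$ and satisfy the hypotheses of Lemma \ref{lem:taylor} with $s=17\theta^2/\Lambda$. By Lemma \ref{lem:mom}(a),
\[
\E_t\|\mathcal S\m N_t\|_\F^2\le\frac1\Lambda\sum_{n\in\mathcal N}\frac{\|\PT\Pi_n\m Z_t\|_\F^2}{\lambda_n}\le\frac2\Lambda\|\m Z_t\|_\F^2\le\frac4\Lambda\|\m D_t\|_\F^2 .
\]
So $\E_t\|\bXi\|_\F^2\le5\theta^2\Phi(\m X_t)/\Lambda$. Apply Lemma \ref{lem:taylor} to each term of $\Phi$ and use Lemma \ref{lem:dir}:
\[
\E_t\Phi(\m X_{t+1})\le\Big(1-\frac\theta{84\Lambda}+\frac{27\theta^2}\Lambda\Big)\Phi(\m X_t)\le e^{-\theta/(168\Lambda)}\Phi(\m X_t).
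\]
Since $\Phi(\m X_0)\le(r+d_1)e^L$, we get $\E\Phi(\m X_{t_*})\le2d_1e^{-10L}$. By Markov's inequality, $\Phi(\m X_{t_*})\le p_{\min}/64$, except with probability $\epsilon/4$. By \eqref{eq:inv} and $L\ge1$, this gives the first bound in \eqref{eq:cert}.

\emph{Injectivity.} The operator $\PT(\Pi_0+\sum_{n\in\mathcal N\cap\Omega}p_n^{-1}\Pi_n)\PT$ has mean equal to the identity on $T$. After splitting the deterministic term into small pieces, it is a sum of independent positive semidefinite operators of norm at most $R=2/(CL)$. By the matrix Chernoff bound \cite{tropp}, such a sum has an eigenvalue below $\frac12$ with probability at most $\dim(T)e^{-1/(8R)}\le\epsilon/4$. Outside this event, \eqref{eq:inj} holds.

A union bound over the four exceptional events completes the proof.\qed

\section{Proof of Theorem \ref{th:window}}\label{app:B}

Fix $x\in[d]$. Suppose that $F(z)=\sum_{i\in[d]}q_iz^{i-x}$ equals $1$ at every node. Then $e_x=\sum_iq_ie_i$ for all $\m e\in\mathcal E$, and so
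\begin{equation}\label{eq:dual}
\frac{w_x|e_x|^2}{\sum_iw_i|e_i|^2}\le w_x\sum_i\frac{|q_i|^2}{w_i}.
\end{equation}
We construct a small interpolant $F$ by solving a $\bar\partial$-equation with a weight that is singular at the nodes, a method used in \cite{boc}. The weight is built from a constrained equilibrium measure \cite{rakh}, in the spirit of the superharmonic majorants of \cite{koosis}.

Since $\tau\le1$, we may assume $d>4K$. By adding nodes, we may assume that there are exactly $K$ distinct ones. Write $z=e^{-\ii\zeta/d}$ with $\zeta=\xi+\ii\sigma$, so that $|z|=e^{\sigma/d}$. The nodes become points $\xi_k$ of $\mathbb T=\mathbb R/2\pi d\mathbb Z$. Functions on the cylinder $\mathbb T\times\mathbb R$ are regarded as periodic functions on $\mathbb C$.

The function $\psi-|\sigma|/2$ is $C^2$, with second derivative
\[
\omega(\sigma)=\sum_j\frac{\beta_j4^j}{(4^j+|\sigma|)^2}.
\]
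This function is even and decreasing in $|\sigma|$. For $s\ge0$,
\begin{equation}\label{eq:omega}
\int_0^\infty\omega=\frac12,\qquad\omega(s)\ge\frac1{8(1+s)^2},\qquad\omega(2s+1)\ge\frac{\omega(s)}4 .
\end{equation}

\subsection{Grouping the nodes into clusters}

Let $G(\zeta)=\log|2\sin(\zeta/2d)|^2$ and $G_*(\zeta)=\sum_kG(\zeta-\xi_k)$. The function $G$ is subharmonic and increasing in $|\sigma|$. On the real axis it is concave between its singularities. Moreover,
\[
G(\zeta)-|\sigma|/d=-2\sum_{l\ge1}l^{-1}e^{-l|\sigma|/d}\cos(l\xi/d)
\]
has mean zero in $\xi$ and is the Poisson integral of its values on the axis.

\begin{lemma}\label{lem:cluster}
There is a continuous function $f:\mathbb T\to[0,\infty]$, integrable on $\mathbb T$, whose Poisson extension
\[
P(\zeta)=\frac1\pi\int_{\mathbb R}\frac{|\sigma|f(t)}{|\zeta-t|^2}\,dt\quad(\sigma\ne0),\qquad P(\xi)=f(\xi),
\]
has the following properties.
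\begin{enumerate}
\item[(a)] $|\sigma|/4-P$ is the sum of $G_*$ and a subharmonic function.
\item[(b)] The set $\{f>0\}\subset\mathbb T$ contains the nodes. It consists of at most $K$ open arcs $I$, of total length at most $8\pi K$.
\item[(c)] $\int_If\le|I|^2$ for each of these arcs.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=1/(8\pi)$, so that $\gamma|\mathbb T|=d/4>K$. Among the functions $0\le\nu\le\gamma$ on $\mathbb T$ with $\int\nu=K$, minimize
\[
\int G_*\nu-\tfrac12\iint G(t-t')\nu(t)\nu(t')\,dt\,dt' .
\]
The constraint set is weakly compact in $L^2$, and the functional is weakly continuous on it because $G\in L^2$. So a minimizer $\nu$ exists. Put
\[
P(\zeta)=\int_{\mathbb T}G(\zeta-t)\nu(t)\,dt-G_*(\zeta)-c_0,\qquad f=P|_{\mathbb R}.
\]
The terms $|\sigma|/d$ cancel, so $P$ is the Poisson extension of $f$. The function $f$ is continuous and is $+\infty$ exactly at the nodes. By first-order optimality, $\nu$ maximizes $\int f\nu'$ over the constraint set. Hence $c_0$ can be chosen so that $\nu=\gamma$ a.e.\ on $\{f>0\}$ and $\nu=0$ a.e.\ on $\{f<0\}$.

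Suppose that $f$ had a negative minimum. Then $P$ would be harmonic in a disc around the minimum point, and strictly larger than this minimum off the axis. This contradicts the mean value property, so $f\ge0$.

Since $\gamma\int_{\mathbb T}G(\zeta-t)\,dt=|\sigma|/4$, we have
\[
|\sigma|/4-P=G_*+\int_{\mathbb T}G(\cdot-t)(\gamma-\nu(t))\,dt+c_0 ,
\]
which proves (a). The same formula shows that $f$ is convex on any component of $\{f>0\}$ that contains no node. As $f$ vanishes at the endpoints of a component, there is no such component. Also $\gamma|\{f>0\}|\le K$. This proves (b).

Finally, let $\xi$ be an endpoint of $I$ and let $\sigma>0$. The right side of the last display increases with $\sigma$ and vanishes at $\xi$. So $P(\xi+\ii\sigma)\le\sigma/4$. Dividing by $\sigma$ and letting $\sigma\to0$ gives $\int_If(t)(t-\xi)^{-2}dt\le\pi/4$, which implies (c).
\end{proof}

Let $\mathcal C$ be the periodic family of components of $\{f>0\}$ in $\mathbb R$, and let $\mathcal C_0$ contain one representative of each arc. Let $\xi_I$ be the midpoint of $I$ and $m_I=1+|I|$. Then $\sum_{I\in\mathcal C_0}m_I\le27K$. None of these objects depends on $\beta$. Now define
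\[
\rho_I(\zeta)=m_I+|\xi-\xi_I|+|\sigma|,\qquad
\delta_I(\zeta)=\int_{|\sigma|}^{2\rho_I(\zeta)}\omega,\qquad
Q(\zeta)=\sum_{I\in\mathcal C}\frac{m_I^2}{\rho_I^2\,\delta_I}.
\]
The series converges, and $Q$ is periodic. Let
\[
\Theta=\sup_{\sigma}\big|\{\xi\in\mathbb T:\ Q(\xi+\ii\sigma)\ge1/200\}\big| .
\]
We first show that $\tau(\beta,d)\le C\Theta/d$, and then bound $\Theta$.

\subsection{Construction of the interpolant}

\begin{lemma}\label{lem:env}
There is a periodic function $\phi\le\psi/2$, the sum of $G_*$ and a subharmonic function, such that $\phi=\psi/2$ at every point with $\sigma\ne0$ and $Q\le1/100$.
\end{lemma}

\begin{proof}
Consider all subharmonic functions $v$ on $\mathbb C$ with $G_*+v\le\psi/2$. This class is nonempty by Lemma \ref{lem:cluster}(a), and it is invariant under translation by $2\pi d$. It is locally uniformly bounded above, by the maximum principle on small discs around the nodes. So the upper semicontinuous regularization $v^*$ of its supremum is periodic and subharmonic, and $\phi=G_*+v^*\le\psi/2$.

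Fix $\zeta_0=\xi_0+\ii\sigma_0$ with $\sigma_0\ne0$ and $Q(\zeta_0)\le1/100$. It remains to find one member of the class that gives equality at $\zeta_0$. Below, $\rho_I$ and $\delta_I$ are evaluated at $\zeta_0$. Since $\delta_I\le\frac12$, we have $\rho_I\ge14m_I$. Hence $|\zeta_0-t|\ge\rho_I/2$ for all $t\in I$.

For $R>0$, define a truncated Poisson kernel by
\[
k_R(\zeta)=\frac{|\sigma|}\pi\Big(\frac2{R^2}-\frac{|\zeta|^2}{R^4}\Big)\ \text{ if }|\zeta|\le R,\qquad
k_R(\zeta)=\frac{|\sigma|}{\pi|\zeta|^2}\ \text{ if }|\zeta|\ge R .
\]
Then $0\le k_R\le|\sigma|/(\pi|\zeta|^2)$, and $k_R$ is $C^1$ off the axis. Its distributional Laplacian is a positive measure on the axis minus $8|\sigma|(\pi R^4)^{-1}1_{\{|\zeta|<R\}}$. In particular, $\Delta k_R\ge-3R^{-3}1_{\{|\sigma|\le R\}}$. The continuous function
\[
\tilde P(\zeta)=\sum_{I\in\mathcal C}\int_If(t)\,k_{\rho_I/2}(\zeta-t)\,dt
\]
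therefore satisfies $\tilde P\le P$ and $\tilde P(\zeta_0)=P(\zeta_0)$. By Lemma \ref{lem:cluster}(c),
\[
\Delta\tilde P\ge-q(\sigma),\qquad q(\sigma)=24\sum_{I\in\mathcal C}m_I^2\rho_I^{-3}\,1_{\{|\sigma|\le\rho_I/2\}} .
\]

Let $E$ be an interval with one endpoint at $\sigma_0$. Since $\omega$ is decreasing in $|\sigma|$, for every $I$ we have
\[
\int_E\omega\ \ge\ \int_{|\sigma_0|}^{|\sigma_0|+|E|}\omega\ \ge\ \delta_I\min\{1,|E|/2\rho_I\}.
\]
It follows that
\[
\int_Eq\le24\sum_Im_I^2\rho_I^{-3}\min\{|E|,2\rho_I\}\le48\,Q(\zeta_0)\int_E\omega\le\frac12\int_E\omega .
\]
Let $\kappa(\sigma)$ have second derivative $q$ and be tangent at $\sigma_0$ to $\psi/2-|\sigma|/4$, whose second derivative is $\omega/2$. The last inequality shows that $\kappa\le\psi/2-|\sigma|/4$ everywhere. Now $\tilde P+\kappa$ is subharmonic, and
\[
(|\sigma|/4-P)+\tilde P+\kappa\le\psi/2,
\]
with equality at $\zeta_0$. By Lemma \ref{lem:cluster}(a), the left side has the required form.
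\end{proof}

\begin{lemma}\label{lem:dbar}
$\tau(\beta,d)\le C\Theta/d$.
\end{lemma}

\begin{proof}
We have $|\nabla\rho_I|\le\sqrt2$, $\rho_I\ge1+|\sigma|$ and $|\nabla\delta_I|\le4\omega(\sigma)$. By \eqref{eq:omega}, $\delta_I\ge(1+|\sigma|)\omega(\sigma)/4$. Hence $\log Q$ is Lipschitz, with $|\nabla\log Q|\le19/(1+|\sigma|)$. Put
\[
\chi=\min\{1,\max\{0,\log_2(200Q)\}\}.
\]
Then $|\nabla\chi|\le28/(1+|\sigma|)$, and $\nabla\chi=0$ outside $\{1/200\le Q\le1/100\}$. At a node in $I$ we have $\rho_I\le\frac32m_I$, so $\chi=1$ near every node.

We use H\"ormander's estimate \cite[Theorem 2.2.1$'$]{horm}. Let $\Psi$ be subharmonic on the cylinder, with $\Delta\Psi\ge\vartheta$ for a positive continuous function $\vartheta$. Then there is $H$ with $\bar\partial H=\bar\partial\chi$ and
\[
\int|H|^2e^{-\Psi}\le4\int|\bar\partial\chi|^2\,\vartheta^{-1}e^{-\Psi},
\]
provided that the right side is finite. (This is the planar theorem on $\mathbb C\setminus\{0\}$, applied with the weight $\Psi+\log|z|^2$.)

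Take $\Psi=\phi+\psi/2-\alpha_x\sigma$ and $\vartheta=\frac1{16}(1+|\sigma|)^{-2}$, which is allowed by \eqref{eq:omega}. By Lemma \ref{lem:env}, $e^{-\Psi}\ge e^{\alpha_x\sigma-\psi}$, with equality a.e.\ where $\nabla\chi\ne0$. So the holomorphic function $F=\chi-H$ satisfies
\[
\int_{\mathbb T\times\mathbb R}|F|^2e^{\alpha_x\sigma-\psi}\le C\int_{\{Q\ge1/200\}}e^{\alpha_x\sigma-\psi}\le C\Theta/w_x .
\]
Near $\xi_k$, the function $H$ is holomorphic and $e^{-\Psi}$ is at least a positive multiple of $|\zeta-\xi_k|^{-2}$. Hence $H(\xi_k)=0$, and $F=1$ at every node.

Expand $F=\sum_{i\in\mathbb Z}q_iz^{i-x}$. By Parseval's identity, the left side of the last display equals $2\pi d\sum_i|q_i|^2\int_{\mathbb R}e^{\alpha_i\sigma-\psi}d\sigma$. For $i\notin[d]$ we have $|\alpha_i|>1$ and the integral diverges, so $q_i=0$. Thus $w_x\sum_{i\in[d]}|q_i|^2/w_i\le C\Theta/d$, and \eqref{eq:dual} applies.
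\end{proof}

\subsection{Upper bound derivation}

Fix $\sigma$ and let $s=|\sigma|$. Since $\rho_I\ge s+m_I$, for every $\xi$ we have
\[
\delta_I\ \ge\ \sum_j\beta_j\frac{4^j}{4^j+s}\cdot\frac{s+2m_I}{4^j+2s+2m_I}\ \ge\ \underline\delta_I:=\frac13\sum_{j:\,4^j\le s+m_I}\frac{\beta_j4^j}{4^j+s}.
\]
The measure of $\{\xi\in\mathbb T:Q\ge1/200\}$ is at most $200\int_{\mathbb T}\min\{1,Q\}\,d\xi$. By subadditivity and periodicity,
\begin{equation}\label{eq:sum}
\int_{\mathbb T}\min\{1,Q\}\,d\xi\le\sum_{I\in\mathcal C_0}\int_{\mathbb R}\min\Big\{1,\frac{m_I^2}{(m_I+s+|\xi|)^2\,\underline\delta_I}\Big\}d\xi
\le\sum_{I\in\mathcal C_0}\min\Big\{\frac{4m_I}{\sqrt{\underline\delta_I}},\ \frac{2m_I^2}{(m_I+s)\,\underline\delta_I}\Big\}.
\end{equation}

\emph{Part (i).} Suppose that $s<4^{J-1}$. Keep only the largest $j$ with $4^j\le\max\{s,1\}$. Since $\beta_j\ge1/(8J)$, this gives $\underline\delta_I\ge1/(120J)$. The first entry of the minimum then bounds \eqref{eq:sum} by $CK\sqrt J$.

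If $s\ge4^{J-1}$, keep only $j=J-1$. Since $\beta_{J-1}\ge\frac18$ and $4^{J-1}>K/4$, this gives $\underline\delta_I\ge K/(192s)$. The second entry bounds \eqref{eq:sum} by $384\sum_Im_I^2/K\le CK$. Thus $\Theta\le CK\sqrt J$.

\emph{Part (ii).} Let $j(I)$ be the largest $j\le J-1$ with $4^j\le m_I$. Since $m_I\le27K<27\cdot4^J$, we have $m_I\le108\cdot4^{j(I)}$. Let $K_j$ be the sum of $m_I$ over the $I\in\mathcal C_0$ with $j(I)=j$, added over those of the two lengths $d_1,d_2$ that exceed $4K$. Then $\sum_jK_j\le54K$. We can therefore choose integers $k_j\ge\lfloor JK_j/(54K)\rfloor$ with sum $J$. The corresponding $\beta\in\mathcal B_K$ satisfies
\[
K_j\le432K\beta_j\qquad\text{for all }j.
\]

Fix either length. For clusters with $4^{j(I)}\le s$, we have $\underline\delta_I\ge\frac1{6s}\sum_{4^j\le s}\beta_j4^j$. By the second entry of the minimum, these clusters contribute to \eqref{eq:sum} at most
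\[
\frac{12\cdot108\sum_{4^j\le s}K_j4^j}{\sum_{4^j\le s}\beta_j4^j}\le CK .
\]
For the other clusters, put $B_j=\sum_{i\le j,\ 4^i>s}\beta_i$, so that $\underline\delta_I\ge B_{j(I)}/6$. By the first entry, they contribute at most
\[
4\sqrt6\sum_{4^j>s}\frac{K_j}{\sqrt{B_j}}\le CK\sum_{4^j>s}\frac{B_j-B_{j-1}}{\sqrt{B_j}}\le2CK\sqrt{B_{J-1}}\le2CK .
\]
These bounds hold for every $s$, so $\Theta\le CK$ for both lengths. Lemma \ref{lem:dbar} now gives both parts of the theorem.\qed

\begin{thebibliography}{99}
\bibitem{tang} G. Tang, B. N. Bhaskar, P. Shah, B. Recht, Compressed sensing off the grid, IEEE Trans. Inf. Theory 59 (2013).
\bibitem{chenchi} Y. Chen, Y. Chi, Robust spectral compressed sensing via structured matrix completion, IEEE Trans. Inf. Theory 60 (2014).
\bibitem{ye} J. C. Ye, J. M. Kim, K. H. Jin, K. Lee, Compressive sampling using annihilating filter-based low-rank interpolation, arXiv:1511.08975.
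\bibitem{wli} M. Bokaei, S. Razavikia, S. Rini, A. Amini, H. Behrouzi, Harmonic retrieval using weighted lifted-structure low-rank matrix completion, arXiv preprint, November 2023.
\bibitem{cbsw} Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, Completing any low-rank matrix, provably, J. Mach. Learn. Res. 16 (2015).
\bibitem{wzz} S. Wang, T. Zhang, Z. Zhang, Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion, arXiv:1412.7938.
\bibitem{hariri1} E. Hariri, Optimal matrix completion, arXiv:2611.40571.
\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894.
\bibitem{cai} J.-F. Cai, X. Qu, W. Xu, G.-B. Ye, Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction, arXiv:1503.02893.
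\bibitem{wu} X. Wu, J.-F. Cai, Z. Xu, Z. Yang, Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity, arXiv:2610.18032.
\bibitem{ckps} X. Chen, D. M. Kane, E. Price, Z. Song, Fourier-sparse interpolation without a frequency gap, Proc. FOCS, 2016.
\bibitem{ccsw} D. Cai, X. Chen, X. Shao, Y. Wang, Improved algorithms for learning Fourier-sparse signals, arXiv:2608.06385.
\bibitem{xu} W. Xu, J. Yi, S. Dasgupta, J.-F. Cai, M. Jacob, M. Cho, Separation-free super-resolution from compressed measurements is possible: an orthonormal atomic norm minimization approach, arXiv:1711.01396.
\bibitem{emm} T. Erd\'elyi, C. Musco, C. Musco, Fourier sparse leverage scores and approximate kernel learning, Proc. NeurIPS, 2020.
\bibitem{zhang} R. Zhang, Optimal extrapolation bounds for sparse Fourier sums, arXiv:2607.10501.
\bibitem{hariri2} E. Hariri, Optimal sampling and nonconvex recovery for matrix completion, arXiv:2612.47139.
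\bibitem{crt} E. J. Cand\`es, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inf. Theory 52 (2006).
\bibitem{gross} D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inf. Theory 57 (2011).
\bibitem{sv} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).
\bibitem{zouzias} A. Zouzias, A matrix hyperbolic cosine algorithm and applications, Proc. ICALP, 2012.
\bibitem{freedman} J. A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16 (2011).
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
\bibitem{boc} B. Berndtsson, J. Ortega-Cerd\`a, On interpolation and sampling in Hilbert spaces of analytic functions, J. Reine Angew. Math. 464 (1995).
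\bibitem{rakh} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996).
\bibitem{koosis} P. Koosis, The Logarithmic Integral II, Cambridge University Press, 1992.
\bibitem{horm} L. H\"ormander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, Acta Math. 113 (1965).
\end{thebibliography}
\end{document}
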